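\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[numbers]{natbib}

\newtheorem{proposition}{Proposition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}

\title{Unbiased Subdata Selection Is Greedy:\\ A Proof by a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can be made fairer by choosing the data points on which it is trained. Ye and Xie model this choice as a binary program, called unbiased subdata selection, whose objective is a linear cost plus an exact penalty on the disparity between two protected groups. Their main result is that this program can be solved in $O(N\log N)$ time for $N$ data points. This paper gives a simpler proof, by showing that plain forward selection is exact. Start from the empty set, always add the point that gives the smallest objective value, and return the best set seen. One exchange of two points proves correctness, and sorting gives the running time. The same argument yields an optimal subset of every size and allows any convex penalty. We also recover the bounds of Ye and Xie for multiclass classification and, by a short separate argument, for the $F_1$ score.
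\end{abstract}

\section{Introduction}
Fair classification seeks accurate predictions whose errors do not fall mainly on one protected group. The usual statistical fairness measures compare rates of correct or positive predictions across groups. As they count discrete outcomes, they are often replaced by convex surrogates \citep{zafar}. \citet{yexie} keep them exact by attaching a binary variable to each data point. Their training method alternates between fitting a classifier to the selected points and optimizing the selection for the current classifier. The method scales because of their main result: the second step, although a binary program, can be solved exactly in $O(N\log N)$ time \citep[Section~3.1]{yexie}. This paper gives a simpler reason for that result.

\subsection{Relevant Literature}
We first describe the existing proof, and then the sources of the ideas used here.

\smallskip
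\noindent\textbf{Subdata Selection:}
The proof in \citep{yexie} is a nested decomposition. A preliminary proposition splits the problem, according to the sign of the disparity, into two programs with a side constraint each. In each program, the number of points taken from one group is enumerated. For each value of that number, the program separates into two cardinality-constrained problems. These are solved from sorted lists by comparing a rounded bound with a threshold index, and are evaluated from tables of partial sums. For the $F_1$ score, \citep[Section~6.1]{yexie} keeps the enumeration and solves the inner problem by convexity and bisection. Later work on exact fairness through mixed-integer optimization includes \citep{deza} and is surveyed in \citep{justin}. We know of no other proof of the selection result in the literature.

\smallskip
\noindent\textbf{Greedy Algorithms:}
Proving a greedy algorithm correct by exchanging its next element into an optimal solution is the classical method for spanning trees and matroids \citep{kruskal,edmonds}. \citet{dw} and \citet{dt} extended it to nonlinear set functions, under the names valuated matroids and well-layered maps; see the survey \citep{paesleme}, and \citep{nested} for an earlier study of nested optimal sets. Our inequality \eqref{eq_exchange} is an exchange condition of the kind studied in that theory. Merging two sorted group lists is also familiar from fair ranking under quota constraints \citep{zehlike}. What we add is the observation that the selection objective satisfies such an exchange condition, which can be checked in a few lines. No result of these works is needed below.

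\subsection{Summary of Contributions}
This paper makes three contributions:
\begin{enumerate}[(i)]
\item We prove the $O(N\log N)$ bound by one exchange. Of the original proof, only the sorting remains. There is no splitting by sign, no family of constrained subproblems, and no rounding, threshold, or bisection;
\item The same proof gives more, since a single run finds an optimal subset of every size, for any convex penalty on the disparity; and
\item We deduce the selection results for the other fairness measures and classifiers of \citep{yexie}, and we handle the $F_1$ score by a related merging rule.
\end{enumerate}
The other results of \citep{yexie}, such as Fisher consistency and the analysis of the alternating method, are not treated here. Section~\ref{sec_main} contains the entire proof of the main result. Sections~\ref{sec_measures}--\ref{sec_f1} cover the variations, and Section~\ref{sec_conclusion} closes the paper.

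\smallskip
\noindent\emph{Notation:} We write $[N]=\{1,\dots,N\}$, $S+i=S\cup\{i\}$, and $S-j=S\setminus\{j\}$. For $\bm c\in\R^N$ and $S\subseteq[N]$, we put $c(S)=\sum_{i\in S}c_i$. Running times count arithmetic operations and comparisons.

\section{The Basic Case: Subdata Selection with OMR Fairness}\label{sec_main}
In this section, we state the selection problem and solve it.

\subsection{Model Formulation}
The data points $[N]$ are partitioned into two nonempty protected groups $\D_+$ and $\D_-$, of sizes $D_+$ and $D_-$. The support vector machine of \citep{yexie} with overall misclassification rate (OMR) fairness minimizes
\[
\frac1N\sum_{i\in[N]}z_i(u_i-t)+\lambda\|\bm w\|_2^2
+\rho\,\Bigg|\sum_{i\in\D_+}\frac{z_i}{D_+}-\sum_{i\in\D_-}\frac{z_i}{D_-}\Bigg|.
\]
Here $(\bm w,b)$ is the classifier, $\bm u$ is its vector of margin violations, $t$ is a threshold, and $\lambda,\rho\ge0$. The only constraint on $\bm z$ is $\bm z\in\{0,1\}^N$. \emph{Unbiased subdata selection} is the minimization over $\bm z$ with $(\bm w,b,\bm u)$ fixed.

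Put $c_i=(u_i-t)/N$, and let $a_i=1/D_+$ on $\D_+$ and $a_i=-1/D_-$ on $\D_-$. In terms of $S=\{i:z_i=1\}$, and up to an additive constant, the problem is
\begin{equation}\label{eq_select}
\min_{S\subseteq[N]}\ f(S):=c(S)+\rho\,|a(S)|.
\end{equation}

\subsection{Forward Selection Is Exact}
Define the \emph{greedy chain} $\emptyset=S_0\subset S_1\subset\dots\subset S_N=[N]$ by
\[
S_{m+1}=S_m+i,\qquad\text{where $i\notin S_m$ minimizes } f(S_m+i),
\]
with ties broken arbitrarily.

\begin{proposition}\label{prop_main}
For any $\bm c\in\R^N$ and $\rho\ge0$, each $S_k$ minimizes $f$ among the sets of size $k$. The best set of a greedy chain therefore solves \eqref{eq_select}, and it can be found in $O(N\log N)$ time.
\end{proposition}

\begin{proof}
\textbf{Optimality.} Fix $k$. We show by induction on $m\le k$ that $S_m$ is contained in a best set of size $k$. This is clear for $m=0$. Let $m<k$, let $S=S_m$ be contained in such a set $T$, and let $S_{m+1}=S+i$. We may assume that $i\notin T$. We may also assume that $i\in\D_+$, since renaming the groups only changes the sign of $\bm a$.

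Pick $j\in T\setminus S$, from $\D_+$ if possible, and put $d=a_i-a_j\ge0$. In any set $X$ that contains $j$ but not $i$, replacing $j$ by $i$ changes $f$ by
\begin{equation}\label{eq_swap}
c_i-c_j+\rho\big(|a(X)+d|-|a(X)|\big),
\end{equation}
which is nondecreasing in $a(X)$ because $|\cdot|$ is convex. Compare $X=T$ with $X=S+j$. Either $d=0$, and \eqref{eq_swap} does not depend on $X$; or $T\setminus S\subseteq\D_-$, and so $a(T)\le a(S+j)$. In both cases
\begin{equation}\label{eq_exchange}
f(T-j+i)-f(T)\ \le\ f(S+i)-f(S+j)\ \le\ 0,
\end{equation}
where the last inequality is the greedy choice of $i$. Hence $T-j+i$ is a best set of size $k$, and it contains $S_{m+1}$.

\smallskip
\noindent\textbf{Running time.} Points of one group have the same $a_i$, so the best one to add is one with the smallest $c_i$. Sort each group by cost, in $O(N\log N)$ time. Each greedy step then compares only the first unused points of the two lists, which takes $O(1)$ time if we keep the sums $c(S_m)$ and $a(S_m)$. Record the order of insertion and return its best prefix.
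\end{proof}

This proves the theorem of Ye and Xie. Three comments are in order. (i) Apart from one multiplication by $\rho$ in each evaluation of $f$, the algorithm only adds and compares the $c_i$ and $a_i$ and takes absolute values, so it is strongly polynomial. (ii) The chain must be run to its end. With one point per group, $\bm c=(-1,-1)$, and $\rho=2$, its values are $0,1,-2$. (iii) The proof is unchanged if $\rho|x|$ is replaced by any convex function $\varphi:\R\to\R$ that can be evaluated in $O(1)$ time. Renaming the groups then replaces $\varphi(x)$ by $\varphi(-x)$, which is again convex.

\section{Variation I: Other Fairness Measures}\label{sec_measures}
In this section, we reduce the remaining fairness models of \citep{yexie} to Proposition~\ref{prop_main}. Let $y_i\in\{-1,+1\}$ be the label of point $i$. Each reduction preserves the $O(N\log N)$ bound.

\subsection{False Positive Rate and Equal Opportunity}
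These measures are the OMR measure computed only on the points with $y_i=-1$ and with $y_i=+1$, respectively. A point with the other label does not enter the penalty, so we select it exactly when $c_i<0$. The remaining points form an instance of \eqref{eq_select}.

It is necessary to set the former points aside, because the exchange relies on $\bm a$ taking only two values. For $\bm a=(0,1,-1)$, $\bm c=(1,-1,-1)$, and $\rho=3$, the greedy values are $0,1,3,-1$, whereas the minimum is $-2$.

\subsection{Demographic Parity}
Put $z_i'=z_i$ if $y_i=+1$, and $z_i'=1-z_i$ if $y_i=-1$. The demographic parity measure of $\bm z$ is the OMR measure of $\bm z'$. Since $\sum_i c_iz_i$ and $\sum_i y_ic_iz_i'$ differ by a constant, we obtain \eqref{eq_select} with costs $y_ic_i$.

\subsection{Fairness as a Constraint}
Consider $\min\{c(S):|a(S)|\le\varepsilon\}$ with $\varepsilon\ge0$, which includes the zero-tolerance model of \citep{yexie}. Let $v(x)=\max\{|x|-\varepsilon,0\}$ and use the convex penalty $\varphi=Mv$. There are finitely many subsets, so for large $M$, comparing them by objective value is the same as comparing the pairs $(v(a(S)),c(S))$ lexicographically. We can thus run forward selection with lexicographic comparisons, without computing $M$. Since $\emptyset$ is feasible, the output is a feasible set of least cost.

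\section{Variation II: Other Classifiers}\label{sec_classifiers}
The kernel, logistic, and deep learning models of \citep{yexie} change only the costs $\bm c$, so Proposition~\ref{prop_main} covers them. In the model with $K\ge2$ classes, the labels are $y_i\in[K]$, the binary variables $z_{ij}$ satisfy $\sum_{j\in[K]}z_{ij}=1$ for each $i$, and the selection objective is
\begin{equation}\label{eq_multi}
\frac1N\sum_{i\in[N]}\sum_{j\ne y_i}(1-z_{ij})(u_{ij}-t)+\rho\,\Bigg|\sum_{i\in[N]}a_iz_{iy_i}\Bigg|.
\end{equation}

\begin{proposition}
For fixed $\bm u$, objective \eqref{eq_multi} can be minimized in $O(NK+N\log N)$ time.
\end{proposition}
\begin{proof}
As observed in \citep{yexie}, when $z_{iy_i}=0$ it is best to set $z_{ij}=1$ for a label $j\ne y_i$ with the largest $u_{ij}$. Up to a constant, what remains is \eqref{eq_select} with $S=\{i:z_{iy_i}=1\}$ and $c_i=(\max_{j\ne y_i}u_{ij}-t)/N$. Computing these costs takes $O(NK)$ time.
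\end{proof}

\section{Beyond Fairness: Selection with the $F_1$ Score}\label{sec_f1}
For completeness, we treat the last selection problem of \citep{yexie}. The points are now partitioned by label into nonempty classes $\N_+$ and $\N_-$, of sizes $N_+$ and $N_-$, and the penalty is $\rho(1-F_1)$:
\begin{equation}\label{eq_f1}
\min_{S\subseteq[N]}\ c(S)+\rho\,\frac{N-k-\ell}{N+k-\ell},
\qquad k=|S\cap\N_+|,\quad \ell=|S\cap\N_-|.
\end{equation}
This penalty is not of the form $\varphi(a(S))$. One merge of the two sorted lists still suffices, with a different rule: take the next positive point if it lowers the objective, and otherwise take the next negative point. This is the standard staircase search in a monotone array.

\begin{proposition}
For any $\bm c\in\R^N$ and $\rho\ge0$, problem \eqref{eq_f1} can be solved in $O(N\log N)$ time.
\end{proposition}
\begin{proof}
Sort both classes by cost. It suffices to minimize the value $h(k,\ell)$ of the set formed by the first $k$ positive and the first $\ell$ negative points. Let $\gamma_1\le\dots\le\gamma_{N_+}$ be the costs in $\N_+$. For $k<N_+$ and $s=N-\ell$, we have
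\[
\Delta(k,\ell):=h(k+1,\ell)-h(k,\ell)=\gamma_{k+1}-\frac{2\rho}{s+2k+1+k(k+1)/s}.
\]
The denominator increases with $k$. It also increases with $s$, because $s\ge N_+\ge k+1$. With the convention $\Delta(N_+,\ell)=+\infty$, the function $\Delta$ is therefore nondecreasing in $k$ and nonincreasing in $\ell$.

Walk from $(0,0)$, increasing $k$ by one if $\Delta(k,\ell)<0$ and increasing $\ell$ by one otherwise, and stop when $\ell$ would exceed $N_-$. Let $(k^*,\ell^*)$ be a minimizer of $h$ with the least $k^*$. Then
\[
\Delta(k,\ell^*)\le\Delta(k^*-1,\ell^*)<0\quad(k<k^*),\qquad
\Delta(k^*,\ell)\ge\Delta(k^*,\ell^*)\ge0\quad(\ell<\ell^*).
\]
So once one coordinate reaches its optimal value, only the other one moves, until the walk is at $(k^*,\ell^*)$. The best point visited is thus optimal. After sorting, the walk takes at most $N$ steps of $O(1)$ time each.
\end{proof}

\section{Conclusion}\label{sec_conclusion}
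Unbiased subdata selection with two protected groups is solved exactly by forward selection, because the next greedy point can always be exchanged into an optimal set. This gives the $O(N\log N)$ bound of Ye and Xie without decomposing the problem. It also gives nested optimal subsets of all sizes, for every convex penalty on the disparity.

\end{document}
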